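# Optimal-Rate Imperfect Recall Abstraction in Games with Low-Dimensional Private Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Imperfect recall abstraction shrinks an extensive game by merging information sets into buckets. Known bounds on the resulting regret are linear in the discrepancy between merged sets. When private information has $d$ dimensions, such bounds give the rate $K^{-1/d}$ for $K$ buckets. We prove the rate $K^{-2/d}$ for games whose action values are convex and Lipschitz in $d$ features, and for games in which a player acts publicly and privately observes signals about $d+1$ hidden states. No regularity of the signal distribution is needed, and one abstraction, chosen without reference to utilities, works against every opponent. For a fixed public tree and dimension, the number of buckets needed thus falls to its square root, and the exponent is optimal. For hidden-state games with fixed $d$, we give a learner that attains this rate in time polynomial in the size of the abstraction. Finally, we show that Counterfactual Regret Minimization can have constant average regret at arbitrarily small skew when forgotten information is later remembered.

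## 1 Introduction

Large imperfect information games are commonly solved by grouping a player's private information into buckets and learning one action distribution per bucket. Strong poker abstractions have imperfect recall: the player uses the current bucket and forgets the earlier ones (Johanson et al., 2013; Ganzfried and Sandholm, 2014). Forgetting saves memory, but it makes optimal play NP-hard in general (Koller and Megiddo, 1992). It also voids the analysis of Counterfactual Regret Minimization (CFR) (Zinkevich et al., 2007).

Lanctot et al. (2012) gave the first regret bounds for CFR in such abstractions. In their *skew well-formed* games, merged information sets have utilities that agree up to a skew $\delta$, and the regret bound is linear in $\delta$. Kroer and Sandholm (2016, 2018) tightened the dependence on the size of the game and allowed errors in chance probabilities. Their bounds are also linear in the errors. Čermák et al. (2018) refine an abstraction during solving until a target accuracy is met. This work leaves open how many buckets a given regret actually requires.

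Suppose that private information is described by $d$ numbers. Then $K$ buckets generally have width about $K^{-1/d}$, so a linear bound certifies regret $\epsilon$ with about $\epsilon^{-d}$ buckets. In this paper, we show that about $\epsilon^{-d/2}$ buckets suffice when values are convex and Lipschitz in those numbers, as they are when the numbers form a belief. We also show that this many are needed.

The exponent $2/d$ is familiar when a *single* objective is known in advance. Examples include squared error (Zador, 1982), approximation of one convex body (Dudley, 1974), and mutual information (Kartowsky and Tal, 2019). Quadratic rates are also known for auctions with one-dimensional types (Blumrosen et al., 2007). In a game, however, the opponent chooses the objective after the buckets are fixed.

Our main tool is a partition that attains the exponent for *all* convex Lipschitz functions at once, under any finite distribution. To our knowledge, this result is new. The construction adds to each feature vector a smoothed multivariate percentile and then clusters the sums.

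## 2 Background

Fix a player $i$ with perfect recall in a finite extensive game, called the **full game**. We write $I$ for one of her information sets and $\sigma_i(I,a)$ for the probability of action $a$ there. We write $\pi_i^\sigma(I)$ for the product of her own action probabilities on the way to $I$, and $u_i(\sigma_i,\sigma_{-i})$ for her expected utility. All norms are Euclidean, and $B$ is the closed unit ball of $\mathbb R^d$, where $d\ge1$.

An **abstraction** partitions her information sets into **buckets**. Members of a bucket have the same actions and never occur in the same play. An **abstract strategy** acts identically throughout each bucket.

On iteration $t$, a learner chooses a distribution $\sigma_i^t$ over pure abstract strategies and plays a sample from it. Its **regret in the full game** is

$$\breve R_i^T=\max_{\sigma_i'}\sum_{t=1}^T\big(u_i(\sigma_i',\sigma_{-i}^t)-u_i(\sigma_i^t,\sigma_{-i}^t)\big),$$

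where $\sigma_i'$ ranges over all strategies of the full game. The other players are not abstracted.

A **linear description** of the game consists of a compact convex set $G\subset\mathbb R^D$ and vectors $x(\sigma_i)\in\mathbb R^D$ and $g(\sigma_{-i})\in G$ such that

$$u_i(\sigma_i,\sigma_{-i})=\langle x(\sigma_i),g(\sigma_{-i})\rangle+(\text{a term independent of }\sigma_i).\tag{1}$$

Feedback is full: after iteration $t$, the learner sees $g^t=g(\sigma^t_{-i})$.

The description is **sequential** if $x(\sigma_i)=\sum_{I,a}\pi_i^\sigma(I)\sigma_i(I,a)\,m(I,a)$ for fixed vectors $m(I,a)$. The sequence form always provides one. The **best-response counterfactual values** are then

$$q_g(I,a)=\langle m(I,a),g\rangle+\sum_J v_g(J),\qquad v_g(I)=\max_a q_g(I,a),$$

where $J$ ranges over player $i$'s next information sets after $(I,a)$. Telescoping gives

$$\max_{\sigma_i'}\langle x(\sigma_i')-x(\sigma_i),g\rangle=\sum_{I,a}\pi_i^\sigma(I)\sigma_i(I,a)\big(v_g(I)-q_g(I,a)\big).\tag{2}$$

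## 3 Example: Soft Die-Roll Poker

In the die-roll poker of Lanctot et al., each player privately rolls a die before each betting round, and the larger total wins a showdown. In **soft die-roll poker**, the dice may have any finite number of faces in $[0,1]$, with arbitrary probabilities. A showdown is won with a probability that is a fixed smooth function of the difference of the totals. The running total is the only private information that matters, so $d=1$.

Consider a decision where it is best to call exactly when the total exceeds a threshold. Only the bucket containing the threshold causes a loss, which is at most proportional to its width times its probability. Equal-width buckets can lose order $1/K$, because one of them may hold most of the probability. Percentile buckets have the complementary weakness that one of them may be wide. Their common refinement has at most $2K$ buckets and loses $O(1/K^2)$, wherever the opponent puts the threshold.

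In higher dimensions, it is not enough for buckets to be small and light. If the probability lies near a surface, one decision boundary can cut through every bucket. The shapes of the buckets must adapt to the distribution as well.

## 4 Regret Minimization from Approximate Responses

A **responder with error $\epsilon$** maps each $g\in G$ to a pure abstract strategy $\sigma_i$ such that $\langle x(\sigma_i')-x(\sigma_i),g\rangle\le\epsilon$ for every full-game strategy $\sigma_i'$.

Reductions from online learning to approximate optimization are due to Kakade et al. (2007) and Hazan et al. (2018). We need the following additive version.

**Lemma 1.** *Suppose that $\|x(\sigma_i)\|\le X$ for all $\sigma_i$ and that $G$ has diameter at most $\gamma$. Given a responder with error $\epsilon$ and a horizon $T$, there is a learner with*

$$\breve R_i^T/T\le\epsilon+3X\gamma/\sqrt T$$

*against every sequence of opponents. Each iteration uses $T$ responder calls and projections onto $G$. Besides the workspace for these, the learner stores one pure abstract strategy and $O(D)$ numbers.*

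**Proof.** We use projected online gradient ascent (Zinkevich, 2003). If its gradients have norm at most $a$ and it starts within distance $b$ of every feasible point, then step size $b/(a\sqrt T)$ gives regret at most $ab\sqrt T$ over $T$ steps.

An outer copy maintains a point $\lambda^t$ in the ball of radius $X$, starting at $0$. On iteration $t$, a fresh inner copy runs on $G$ for $T$ steps. At step $k$ it proposes $\hat g_k$. The responder returns a strategy with vector $x_k$, and the inner copy receives the gradient $\lambda^t-x_k$.

The learner plays one of these $T$ strategies uniformly at random. It can draw the index in advance and store only that strategy. The outer copy then receives the gradient $g^t-\frac1T\sum_k\hat g_k$.

For any full-game vector $x^*$,

$$\langle g^t,x^*-x_k\rangle=\langle g^t-\hat g_k,x^*-\lambda^t\rangle+\langle\hat g_k,x^*-x_k\rangle+\langle g^t-\hat g_k,\lambda^t-x_k\rangle.$$

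Average over $k$ and $t$. The first term contributes at most $X\gamma/\sqrt T$ by the outer regret bound. The second contributes at most $\epsilon$. The third contributes at most $2X\gamma/\sqrt T$ by the inner bound with comparator $g^t$. ∎

## 5 Abstraction at the Quadratic Rate

We begin with the bucketing theorem and then apply it to two classes of games.

### 5.1 Bucketing by Feature and Rank

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\phi_1,\dots,\phi_N\in B$ have positive probabilities $\mu_1,\dots,\mu_N$, and let $K\ge1$. There is a partition of $\{1,\dots,N\}$ into at most $K$ buckets such that, for every convex $L$-Lipschitz $f:B\to\mathbb R$,*

$$\sum_j\mu_jf(\phi_j)-\sum_c\mu(c)f(\bar\phi_c)\le C\,d\,L\,K^{-2/d}.\tag{3}$$

*Here $\mu(c)$ and $\bar\phi_c$ are the probability and conditional mean of bucket $c$. For fixed $d$ and rational input, the partition can be computed in time polynomial in $K$ and the input length.*

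**Proof sketch.** Couple the features with a fixed smooth distribution on $B$ by entropic optimal transport (Cuturi, 2013), at a temperature $\tau$ of order $K^{-2/d}$. Let $\psi_j$ be the mean of the points coupled with $\phi_j$. This is a smoothed version of the vector rank of Chernozhukov et al. (2017). Cluster the points $\phi_j+\psi_j$ at a scale of order $\sqrt\tau$. Adding a point to its image under a monotone map is a device of Minty (1962), and a related device underlies Dudley's theorem.

The coupling supplies a mean-preserving perturbation of the features that raises the expectation of *any* convex 1-Lipschitz function by only $O(d\tau)$. Integration by parts shows that this perturbation dominates every displacement within a bucket. The full proof is in Appendix A. ∎

### 5.2 Games with Convex Features

Partition player $i$'s information sets into **classes**, for example by betting history. Members of a class must have the same actions and never occur in the same play.

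**Definition 1.** A game with a sequential description has **convex features of dimension $d$** if every information set has a feature $\phi(I)\in B$ and a weight $\mu(I)>0$ such that:

1. The weights sum to one on each class $P$.
2. For every $g\in G$ and class $P$, there are convex $L_P(g)$-Lipschitz functions $f_a$ on $B$ such that, for each $I\in P$, the difference $q_g(I,a)-\mu(I)f_a(\phi(I))$ does not depend on $a$.

We write $\Lambda=\sup_{g\in G}\sum_PL_P(g)$.

Soft die-roll poker qualifies, with $\phi$ the rescaled total, $\mu$ the probability of the player's rolls, and $G$ the convex hull of the opponents' vectors. The value of any fixed continuation plan has bounded first and second derivatives in $\phi$. Adding one common multiple of $\phi^2$ makes all these values convex, and hence also their maxima. The resulting $\Lambda$ does not depend on the number of faces or their probabilities.

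**Theorem 2.** *A game with convex features of dimension $d$ has an abstraction with at most $K$ buckets per class, depending only on the features and weights, in which the learner of Lemma 1 achieves*

$$\breve R_i^T/T\le C\,d\,\Lambda\,K^{-2/d}+3X\gamma/\sqrt T.$$

**Proof.** Apply Theorem 1 to each class. Given $g$, let the responder choose at each bucket $c$ an action maximizing $\sum_{I\in c}q_g(I,a)$. The summands in (2) are nonnegative and $\pi_i^\sigma\le1$, so its error is at most

$$\sum_c\min_a\sum_{I\in c}\big(v_g(I)-q_g(I,a)\big).\tag{4}$$

Within a class, put $f=\max_af_a$. For a bucket $c$, take $a$ with $f_a(\bar\phi_c)=f(\bar\phi_c)$. By Jensen's inequality for $f_a$, the term of $c$ in (4) is at most

$$\sum_{I\in c}\mu(I)\big(f(\phi(I))-f_a(\phi(I))\big)\le\sum_{I\in c}\mu(I)f(\phi(I))-\mu(c)f(\bar\phi_c).$$

Now apply (3), sum over classes, and use Lemma 1. ∎

Each class is bucketed independently. The player may therefore forget information and later recover it, and no correspondence between the subtrees of merged sets is required.

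### 5.3 Hidden-State Games

The responder above traverses the full game. For our second class, all computation can be done on the buckets.

**Definition 2.** A game is a **hidden-state game with $d+1$ states** for player $i$ if:

1. Play follows a public tree with $n$ nodes, divided into at most $R$ rounds. Player $i$'s actions are public.
2. At the start of each round, chance draws a state $\theta\in\{0,\dots,d\}$ and a private signal for player $i$. Their joint distribution depends only on the public history and the previous state, if any. Player $i$ observes only her signals and the public history.
3. The other players and the remaining chance events have no access to her signals. They have access to the state only through its **type**, a function of the state that never changes during a play.
4. Her utility is a sum of payments made at the ends of rounds. A payment depends on the public history, the current state, and the other players' private histories. Along any public path, for any values of the other arguments, the absolute payments sum to at most one.

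For example, the state may be one of $d+1$ cards held by the opponent, about which player $i$ receives noisy private evidence in every round. The number of signal histories can be exponential in $R$.

In a **$K$-state abstraction**, the player keeps a memory value in $\{1,\dots,K\}$. At the start of each round she replaces it by a function of the old value, the new signal, and the public history. Her actions depend only on the current value and the public history.

**Theorem 3.** *Every hidden-state game with $d+1$ states has a $K$-state abstraction, independent of the utilities, in which a learner achieves*

$$\breve R_i^T/T\le2C\,d^{3/2}R\,n\,K^{-2/d}+6n\sqrt{(d+1)/T}.$$

*For fixed $d$, building the abstraction and running the learner take a number of arithmetic operations polynomial in $n$, $K$, $T$, and the encoding length of the state–signal tables.*

If the abstraction has to preserve only one given strategy, the size of the public tree drops out.

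**Theorem 4.** *For every strategy $\sigma_i$ in a hidden-state game with $d+1$ states, there is a behavioral strategy $\sigma_i'$ in some $K$-state abstraction such that*

$$u_i(\sigma_i',\sigma_{-i})\ge u_i(\sigma_i,\sigma_{-i})-2C\,d^2R\,K^{-2/d}\qquad\text{for all }\sigma_{-i}.$$

*In particular, in the two-player zero-sum case, player $i$ can guarantee the value of the full game to within $\epsilon$ using $\lceil(2Cd^2R/\epsilon)^{d/2}\rceil$ memory values.*

Both proofs apply Theorem 1 to the beliefs that arise from the old memory and the new signal. They are given in Appendix B.

**Remark.** When $R=1$, the abstraction of Theorem 3 has perfect recall, and a best response within it loses at most $2Cd^{3/2}K^{-2/d}$ against any opponent. Ordinary CFR therefore attains this limiting regret in the full game, however large the betting tree is.

## 6 Lower Bounds

We now show that the exponent cannot be improved, and that forgetting is needed to attain it over several rounds.

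A **signal abstraction** assigns to the first $r$ signals a bucket $c_r$, the same at all public histories. It has perfect recall if $c_r$ determines $c_{r-1}$. The abstraction of Theorem 3 is a signal abstraction whenever the state–signal tables depend only on the round.

**Theorem 5.** *For all $d,R,K\ge1$:*

*(a) There is a zero-sum hidden-state game with $d+1$ states, in which player $i$ makes one binary decision in each of $R$ rounds, with the following property. For every perfect recall signal abstraction with at most $K$ final buckets, some fixed opponent forces every learner in the abstraction to have*

$$\breve R_i^T/T\ge K^{-2/(dR)}/(256\,d^2R).$$

*For $R=1$, this covers every abstraction with at most $K$ buckets.*

*(b) There is a one-round hidden-state game with $d+1$ states, in which only player $i$ and chance move, where every strategy in every $K$-state abstraction falls short of the optimum by at least $K^{-2/d}/(300\,d^2)$.*

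**Proof.** (a) In each round, independently, the signal $s$ is uniform on the centers of the $M^d$ equal subcubes of $[0,1]^d$, where $M=4K$. Given $s$, the state is $j\in\{1,\dots,d\}$ with probability $s_j/d$, and is $0$ otherwise.

The opponent secretly picks $j$ and $\xi\in\{0,1\}$. By mixing, he can realize any expected $\xi\in[0,1]$. The player either passes for $0$ or accepts for $(\mathbf 1[\theta=j]-\xi/d)/R$. Given $s$, accepting is worth $(s_j-\xi)/(dR)$.

Let $S\in[0,1]^{dR}$ collect all the signals, and let $\bar S=\mathbb E[S\mid c_R]$. Suppose that the opponent always uses $(j,\xi)$. All actions of a pure abstract strategy are functions of $c_R$, so the strategy loses at least

$$\frac1{dR}\sum_r\mathbb E\big[(S_{r,j}-\xi)^+-(\bar S_{r,j}-\xi)^+\big].\tag{5}$$

Since $\int_0^1(s-\xi)^+d\xi=s^2/2$, the average of (5) over uniform $j$ and $\xi$ is $\mathbb E\|S-\bar S\|^2/(2d^2R)$.

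Put $a=\frac12(2K)^{-1/(dR)}$, so that $a\ge1/M$. The cubes of side $a$ centered at the values of $\bar S$ have total probability at most $K(a+1/M)^{dR}\le1/2$. Hence

$$\mathbb E\|S-\bar S\|^2\ge a^2/8\ge K^{-2/(dR)}/128,$$

and some $(j,\xi)$ gives the stated loss.

(b) Take $R=1$. After the memory is set, let chance publicly announce a uniform $j$ and a uniform $\xi$ from a grid in $[0,1]$. Expression (5) is 2-Lipschitz in $\xi$ for every abstraction, so a sufficiently fine grid gives the bound. ∎

For $R=1$, the same volume argument shows that the average distance from a belief to its bucket mean is at least of order $K^{-1/d}$, for fixed $d$. A bound linear in that distance therefore cannot yield the quadratic rate.

## 7 Discussion

Why does Theorem 2 use a learner other than CFR? Its abstractions combine inexact merging with the later recovery of forgotten information. Lanctot et al. treat these two features separately and leave open whether they can be combined. For CFR, they cannot.

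**Proposition 1.** *For every $\delta\in(0,1]$, there is a zero-sum game with the following properties. It satisfies conditions (i)–(iii) of Lanctot et al.'s skew well-formed games with skew $\delta$, and condition (iv) of their nearly well-formed games. Against some sequence of opponents, CFR has $\liminf_T\breve R_i^T/T\ge1/8$.*

**Proof.** The opponent secretly picks $(\alpha,\beta)\in\{-1,1\}^2$. Below, $\alpha$ and $\beta$ denote expected values. Chance deals the player card 1 or card 2 with equal probability. With card 2, she may quit for a payoff of 3.

If she continues, she forgets the card and chooses *out*, worth 0, or *in*. After *in*, she remembers the card and chooses *left* or *right*:

| | left | right |
|---|---|---|
| card 1 | $\alpha-\delta$ | $\beta$ |
| card 2 | $\alpha$ | $\beta-\delta$ |

Swapping cards below the merged information set preserves chance probabilities, the opponent's moves, and the player's later decision structure. It changes utilities by at most $\delta$. These are the stated conditions.

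Recall that CFR starts uniformly and then plays actions in proportion to their positive cumulative counterfactual regrets. Let $\alpha=\beta=0$ on iteration 1. The opponent then repeats the following cycle, where $t_0$ is the number of earlier iterations and $k=\lfloor\delta(t_0-1)/2\rfloor$:

1. Play $(1,1)$ until CFR plays *in* with probability at least $3/4$.
2. Play $(1,-1)$ for $k$ iterations.
3. Play $(-1,-1)$ until CFR plays *in* with probability at most $1/4$.
4. Play $(-1,1)$ for $k$ iterations.

After $t$ iterations, the running sum of $\alpha-\beta$ lies in $[0,\delta(t-1)]$. Thus, from iteration 2 on, CFR plays *right* with card 1 and *left* with card 2. It also always quits with card 2. The counterfactual value of *in* is $(\alpha+\beta)/2$, so the regrets at the merged set do not change in phases 2 and 4.

Compare CFR with the strategy that quits when possible and otherwise plays *out*. The regret per iteration is $-\beta\,\sigma^t(\textit{in})/2$. This is at least $3/8$ in phase 2 and at least $-1/8$ in phase 4. At any time, these two phases therefore average at least $1/8$.

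It remains to show that phases 1 and 3 take $o(T)$ iterations. After $N$ such iterations, the regrets at the merged set are at most $\sqrt{N+1}$, by the regret matching bound. One of them is always positive, because the instantaneous regrets average to zero under the current strategy. In these phases a regret decreases only while its action has probability above $1/4$, so both regrets stay at least $-1$.

During such a phase, the favored action gains more than $1/4$ regret per iteration and the other gains none. The phase therefore ends within $O(\sqrt{N+1})$ iterations. It follows that the first $m$ cycles contain $O(m^2)$ such iterations. For fixed $\delta$, the cycle lengths eventually grow geometrically, so $m=O(\log T)$. ∎

In this game the quantity (4) is at most $\delta/2$. The learner of Lemma 1 thus has limiting average regret at most $\delta/2$ in the same abstraction.

Our results have limits. They are informative only when $d$ is small compared with $\log K$, and we have not optimized the large constant $C$. The bound of Theorem 3 grows with the size of the public tree, whereas the linear bounds of Kroer and Sandholm grow with its depth. Theorem 4 avoids this factor, but its abstraction depends on the strategy being preserved. We have not evaluated the method empirically.

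## 8 Conclusion

For games with $d$-dimensional convex features and for hidden-state games with $d+1$ states, the best worst-case regret with $K$ buckets has order $K^{-2/d}$ when the other parameters are fixed. The rate holds for arbitrary finite signal distributions and is attained by clustering features together with their ranks. Two questions remain: whether the dependence on the public tree in Theorem 3 can be reduced, and whether the rate can be attained with a single traversal per iteration.

## References

- J. A. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. *NIPS*, 2003.
- D. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. *Annals of Operations Research*, 1988.
- L. Blumrosen, N. Nisan, and I. Segal. Auctions with severely bounded communication. *JAIR*, 2007.
- J. Čermák, V. Lisý, and B. Bošanský. Automated construction of bounded-loss imperfect-recall abstractions in extensive-form games. arXiv:1803.05392, 2018.
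- V. Chernozhukov, A. Galichon, M. Hallin, and M. Henry. Monge–Kantorovich depth, quantiles, ranks and signs. *Annals of Statistics*, 2017.
- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NIPS*, 2013.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.
- S. Ganzfried and T. Sandholm. Potential-aware imperfect-recall abstraction with earth mover's distance in imperfect-information games. *AAAI*, 2014.
- E. Hazan, W. Hu, Y. Li, and Z. Li. Online improper learning with an approximation oracle. *NeurIPS*, 2018.
- M. Johanson, N. Burch, R. Valenzano, and M. Bowling. Evaluating state-space abstractions in extensive-form games. *AAMAS*, 2013.
- S. Kakade, A. Kalai, and K. Ligett. Playing games with approximation algorithms. *STOC*, 2007.
- A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. *IEEE Transactions on Information Theory*, 2019.
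- D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior*, 1992.
- C. Kroer and T. Sandholm. Imperfect-recall abstractions with bounds in games. *EC*, 2016.
- C. Kroer and T. Sandholm. A unified framework for extensive-form game abstraction with bounds. *NeurIPS*, 2018.
- H. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.
- M. Lanctot, R. Gibson, N. Burch, M. Zinkevich, and M. Bowling. No-regret learning in extensive-form games with imperfect recall. arXiv:1205.0622, 2012.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.
- P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 1982.
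- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
- M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.

## Appendix A

Here we prove Theorem 1. By scaling, assume $L=1$. Extend $f$ to a convex 1-Lipschitz function on $\mathbb R^d$ by $y\mapsto\min_{z\in B}(f(z)+\|y-z\|)$.

If $K<2^d$, use one bucket. The left side of (3) is then at most $1\le4K^{-2/d}$. So assume $K\ge2^d$, and set

$$\eta=24K^{-1/d},\qquad\tau=35\eta^2.$$

**Step 1: the coupling.** Let $\rho$ be the probability density on $B$ proportional to $1-\|p\|^2$. It vanishes on the boundary, and integration in polar coordinates gives

$$\int_B\|\nabla\rho\|=\frac{d(d+2)}{d+1}\le d+1.\tag{6}$$

For positive weights $w_j$, define

$$\kappa_j(p)=\frac{w_je^{\langle p,\phi_j\rangle/\tau}}{\sum_kw_ke^{\langle p,\phi_k\rangle/\tau}},\qquad s_j=\int_B\rho\,\kappa_j.$$

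The $s_j$ sum to one. We find weights with

$$s_j\ge\mu_j/4\quad\text{for all }j\tag{7}$$

by a procedure in the style of the auction algorithm (Bertsekas, 1988). Start with all weights equal to 1. While (7) fails, double the weight of some $j$ with $s_j<\mu_j/2$.

Doubling $w_j$ at most doubles $s_j$ and lowers every other $s_k$. Hence any index that has ever been doubled has $s_j<\mu_j$ from then on. Some index $k$ always has $s_k\ge\mu_k$, and so has $w_k=1$. Since

$$1\ge s_j\ge w_je^{-2/\tau}s_k,$$

every weight stays at most $e^{2/\tau}/\min_k\mu_k$. The procedure therefore stops after $O\big(N(1/\tau+\log(1/\min_k\mu_k))\big)$ doublings.

Let $\rho_j=\rho\kappa_j/s_j$. Write $\mathbb E_j$ for expectation when $p$ has density $\rho_j$, and define the **rank** $\psi_j=\mathbb E_j[p]\in B$.

**Step 2: the buckets.** The points $\phi_j+\psi_j$ lie in $2B$. Repeatedly choose an unassigned point, and form a bucket from all unassigned points within $\eta/3$ of it. The chosen points are more than $\eta/3$ apart, so a volume comparison gives at most $(1+12/\eta)^d\le K$ buckets. Any $j,k$ in the same bucket satisfy

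$$\|(\phi_k+\psi_k)-(\phi_j+\psi_j)\|\le\eta.\tag{8}$$

The partition does not depend on $f$.

**Step 3: a perturbation that costs little.** For $p$ in the interior of $B$, put

$$Y(p)=\sum_k\kappa_k(p)\phi_k-\tau\nabla\log\rho(p).$$

Differentiation gives $\tau\nabla\rho_j=(\phi_j-Y)\rho_j$. Since $\rho_j$ is smooth on $B$ and vanishes on the boundary, integration by parts, as in Stein (1981), yields

$$\mathbb E_j[\omega\,(Y-\phi_j)]=\tau\,\mathbb E_j[\nabla\omega]\tag{9}$$

for every Lipschitz $\omega:B\to\mathbb R$. Taking $\omega=1$ shows that $\mathbb E_jY=\phi_j$. By Jensen's inequality,

$$e_j:=\mathbb E_jf(Y)-f(\phi_j)\ge0.$$

Because $f$ is convex and 1-Lipschitz,

$$f(Y(p))\le\sum_k\kappa_k(p)f(\phi_k)+\tau\|\nabla\log\rho(p)\|.$$

Integrate this against $\rho=\sum_js_j\rho_j$ and use (6) to obtain $\sum_js_je_j\le(d+1)\tau$. Since every $e_j$ is nonnegative, (7) gives

$$\sum_j\mu_je_j\le4(d+1)\tau.\tag{10}$$

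**Step 4: the perturbation dominates each bucket.** Choose a subgradient $\zeta_j$ of $f$ at $\phi_j$, and let

$$F_j(u)=f(\phi_j+u)-f(\phi_j)-\langle\zeta_j,u\rangle.$$

This function is convex and nonnegative, with $F_j(0)=0$. It is therefore nondecreasing along rays from the origin. Also, $\mathbb E_jF_j(Y-\phi_j)=e_j$.

Let $k$ share a bucket with $j$, and put $v=\phi_k-\phi_j$. We claim that

$$F_j(2v)\le e_j.\tag{11}$$

The function $\ell=\log(\rho_k/\rho_j)$ is affine, with gradient $v/\tau$. By (8) and the inequality $\langle a,b\rangle\le\|a+b\|^2/4$,

$$\mathbb E_j[(e^\ell-1)\ell]=\mathbb E_k\ell-\mathbb E_j\ell=\frac{\langle\psi_k-\psi_j,v\rangle}{\tau}\le\frac{\eta^2}{4\tau}=\frac1{140}.$$

The function $(e^t-1)t$ is nonnegative, and it exceeds $1/70$ when $|t|\ge1/8$. By Markov's inequality, $|\ell|<1/8$ with probability at least $1/2$ under $\rho_j$.

Let $\omega$ be $\frac12+4\ell$ clipped to $[0,1]$. Almost everywhere, its gradient is $4v/\tau$ where $|\ell|<1/8$ and zero elsewhere. Equation (9) gives $\mathbb E_j[\omega(Y-\phi_j)]=bv$ for some $b\ge2$. By monotonicity along rays and Jensen's inequality,

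$$F_j(2v)\le F_j(bv)\le\mathbb E_jF_j\big(\omega(Y-\phi_j)\big)\le\mathbb E_jF_j(Y-\phi_j)=e_j.$$

This proves (11).

**Step 5: summing.** Let $j$ lie in bucket $c$, and put $u=\bar\phi_c-\phi_j$. This is a convex combination of the vectors $\phi_k-\phi_j$ with $k\in c$, so (11) gives $F_j(2u)\le e_j$. Hence

$$f(\phi_j)+f(2\bar\phi_c-\phi_j)-2f(\bar\phi_c)=F_j(2u)-2F_j(u)\le e_j.$$

The reflected points $2\bar\phi_c-\phi_j$ also have conditional mean $\bar\phi_c$. Multiplying by $\mu_j$, summing over $c$, and applying Jensen's inequality to the reflected points gives

$$\sum_{j\in c}\mu_jf(\phi_j)-\mu(c)f(\bar\phi_c)\le\sum_{j\in c}\mu_je_j.$$

Summing over buckets and using (10) proves (3), because $\tau=20160\,K^{-2/d}$.

**Computation.** The constants leave room for numerical error. In Step 1, estimate each $s_j$ within a factor $5/4$. Double an index whose estimate is below $\mu_j/3$, and stop when there is none. Every doubled index then has $s_j<\mu_j/2$, and (7) holds at the end.

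In Step 2, use approximate ranks in $B$ with error at most $\eta/6$. Inequality (8) still holds for the true ranks. Each $\log\kappa_j$ is $(2/\tau)$-Lipschitz, so for fixed $d$, quadrature on a grid of size polynomial in $K$ achieves both accuracies. ∎

## Appendix B

Here we prove Theorems 3 and 4.

**A linear description.** Fix $\sigma_{-i}$. For a public history $h$, let $W(h,\theta)$ be the probability that the other players and public chance make their moves along $h$, given the type of $\theta$ and given that player $i$ makes hers.

If $h$ ends a round, let $g(h,\theta)$ be $W(h,\theta)$ times the conditional expected payment there in state $\theta$. Also let

$$x(\sigma_i)(h,\theta)=\mathbb E\big[\pi_i^\sigma(h)\,\mathbf 1[\text{the state at }h\text{ is }\theta]\big].$$

The expectation is over the states and signals generated along $h$, and $\pi_i^\sigma(h)$ is the probability of player $i$'s actions along $h$ given those signals.

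Conditions 2–4 of Definition 2 give $u_i=\langle x,g\rangle$. We take $G$ to be the cube of all vectors with entries in $[-1,1]$. Then Lemma 1 applies with $X=\sqrt n$ and $\gamma=2\sqrt{(d+1)n}$.

**Continuation values.** Let $h$ start a round, and suppose that its state and signal have just been drawn. A **plan** from $h$ is a pure continuation strategy that uses only the public history and later signals.

Given $g$, a plan has a value vector $\alpha\in\mathbb R^{d+1}$. Here $\alpha(\theta)$ is the expected sum of the entries of $g$ at the round ends consistent with the plan, starting from state $\theta$. For a nonnegative vector $\nu$, let

$$f_h(\nu)=\max_\alpha\langle\alpha,\nu\rangle,$$

where the maximum is over plans. Identify a belief with its coordinates $1,\dots,d$, which form a point of $B$. On beliefs, $f_h$ is a maximum of affine functions with gradients $(\alpha(j)-\alpha(0))_{j=1}^d$. Let $L_h$ be the largest norm of these gradients.

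Now take nonnegative vectors $\nu_j$ whose entries sum in total to $M_h$. Apply Theorem 1 to the corresponding beliefs, weighted by their masses, and assign zero vectors arbitrarily. Write $\nu_c=\sum_{j\in c}\nu_j$. Since $f_h$ is positively homogeneous, for all $g$ simultaneously,

$$\mathrm{gap}(h):=\sum_jf_h(\nu_j)-\sum_cf_h(\nu_c)\le C\,d\,M_hL_h\,K^{-2/d}.\tag{12}$$

**Proof of Theorem 3.** Build the abstraction from the root down. At a round start $h$, the indices $j$ are the pairs (old memory, new signal). Let $\nu_j(\theta)$ be the probability that the state–signal process along $h$ produces the pair $j$ and the state $\theta$. No player's action probabilities are included, so $M_h=1$. The new memory is the bucket $c(j)$ from (12). Utilities are not used.

Given $g$, the responder works from the last round backward, as in Bagnell et al. (2003). For each round start $h$ and memory $c$, it chooses the actions within that round to maximize the value at $\nu_c$, given its choices in later rounds. Let $\alpha_{h,c}$ be the value vector of the resulting plan, and define

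$$E(h)=\sum_j\big(f_h(\nu_j)-\langle\alpha_{h,c(j)},\nu_j\rangle\big).$$

Every summand is nonnegative, and the responder's error is $E(\text{root})$. By linearity,

$$E(h)=\mathrm{gap}(h)+\sum_c\big(f_h(\nu_c)-\langle\alpha_{h,c},\nu_c\rangle\big).$$

One option for the responder at $(h,c)$ is to copy the current-round actions of a plan attaining $f_h(\nu_c)$. The shortfall of that option is a sum of summands of $E(h')$. They are those with old memory $c$, at the next round starts $h'$ consistent with the copied actions. All other summands are nonnegative, so

$$E(h)\le\mathrm{gap}(h)+\sum_{h'}E(h'),$$

where $h'$ ranges over all next round starts below $h$. Therefore $E(\text{root})\le\sum_h\mathrm{gap}(h)$.

Let $n_h$ be the number of round ends below $h$. For $g\in G$ we have $|\alpha(\theta)|\le n_h$, so $L_h\le2\sqrt d\,n_h$. Since $\sum_hn_h\le Rn$, inequality (12) bounds the error by $2Cd^{3/2}RnK^{-2/d}$. Lemma 1 now gives the regret bound.

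The responder is one backward pass over tuples of public node, memory, signal, and state. The vector $x$ of its strategy is found by one forward pass. Projection onto $G$ is coordinatewise clipping. Together with Theorem 1, this gives the running time.

When $R=1$ and $g$ comes from actual opponents, $|\alpha(\theta)|\le1$ at the root. This gives the bound in the remark of Section 5.3. ∎

**Proof of Theorem 4.** Let $G_0$ be the convex hull of the vectors $g(\sigma_{-i})$, which is compact. To each $g\in G_0$, associate a corresponding mixture of the functions $W$.

We construct strategies $\sigma^0=\sigma_i,\sigma^1,\dots,\sigma^R$. The strategy $\sigma^r$ uses a $K$-state memory through round $r$. Afterward it uses only its round-$r$ memory, the public history, and later signals.

Given $\sigma^{r-1}$, keep its play before round $r$. At each start $h$ of round $r$, define $\nu_j$ for the pairs (old memory, new signal) as above, but now include player $i$'s own probability of playing along $h$. Let the new memory be the bucket from (12).

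Let $\mathcal X_r$ be the set of vectors $x$ obtained by continuing with a behavioral strategy that uses only the new memory, the public history, and later signals. This continuation problem has perfect recall. By Kuhn's theorem (1953), its mixed and behavioral strategies are equivalent, so $\mathcal X_r$ is compact and convex.

Fix $g\in G_0$. From round $r$ on, $\sigma^{r-1}$ earns at most $\sum_h\sum_jf_h(\nu_j)$. The best member of $\mathcal X_r$ earns $\sum_h\sum_cf_h(\nu_c)$. Their earlier payments agree, so the loss is at most $\sum_h\mathrm{gap}(h)$.

Condition 4 of Definition 2 gives $|\alpha(\theta)|\le W(h,\theta)$. Hence

$$L_h\le\sqrt d\,W(h,0)+\sum_{j=1}^dW(h,j).$$

The mass $M_h=\mathbb E[\pi_i^\sigma(h)]$ splits among the children at player $i$'s public nodes and is copied at the other nodes. For fixed $\theta$, the function $W(\cdot,\theta)$ does the opposite. Their product is therefore a probability flow on the public tree, and $\sum_hM_hW(h,\theta)\le1$ over the starts of round $r$. It follows that $\sum_hM_hL_h\le d+\sqrt d\le2d$.

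By (12),

$$\min_{g\in G_0}\ \max_{x\in\mathcal X_r}\ \langle x-x(\sigma^{r-1}),g\rangle\ge-2Cd^2K^{-2/d}.$$

The set $\mathcal X_r$ does not depend on $g$, because the partition of Theorem 1 does not depend on $f$. The minimax theorem therefore provides a single continuation that satisfies this bound for all $g\in G_0$. Take it as $\sigma^r$.

The strategy $\sigma^R$ is behavioral in a $K$-state abstraction, and adding the $R$ losses proves the inequality. The zero-sum statement follows by taking $\sigma_i$ to be a maxmin strategy. ∎
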